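\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\tr}{tr}

\title{The communication cost of partial linear models:\\ minimax rates for every number of machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed estimators of the linear coefficient in a partial linear model are known to attain the parametric rate when the number of machines stays below a ceiling that depends on smoothness. We ask whether such a ceiling belongs to the problem or only to the estimators. Suppose that $m$ machines hold $n$ observations each, and that each exchanges $b$ bits with a server in any number of rounds. The two nuisance functions have H\"older smoothness $\alpha_f$ and $\alpha_g$ in $q$ variables, with $\alpha_f+\alpha_g>q/2$. We determine the minimax risk under uniform design, up to logarithmic factors, for all $m$ and $n$ and all budgets above a polylogarithmic level. One round attains it. Polylogarithmic messages give the parametric rate for every number of machines if and only if $\min(\alpha_f,\alpha_g)\ge q/2$. In that case they give full semiparametric efficiency, with an unknown design density. Below this threshold we find the exact polynomial order of the communication required. Above it we also obtain the pooled rate for sparse high dimensional models, with no restriction on the local sample size.
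\end{abstract}

\section{Introduction}

When data are stored on many machines, a main cost of analysing them is the number of bits that have to be moved. Divide and conquer keeps this cost low: every machine computes an estimator, and a server averages the results. The local bias survives the averaging, so the guarantees come with a ceiling on the number of machines; see Zhang, Duchi and Wainwright (2015), Lee et al.\ (2017) and Battey et al.\ (2018). Shang and Cheng (2017) obtained sharp ceilings for averaged smoothing splines. Such results describe a given method, and leave open what another method could do with messages of the same length.

We study this question for the partial linear model (PLM)
\begin{equation}\label{model}
Y=X'\beta^*+f^*(T)+\epsilon,\qquad X=g^*(T)+\eta,\qquad \E[\epsilon|X,T]=0,\quad \E[\eta|T]=0,
\end{equation}
where $X\in\RR^p$ and $T\in[0,1)^q$. There are $N=mn$ independent observations, $n$ on each of $m$ machines, and the target is $\beta^*$. Let $f^*$ and $g^*$ have smoothness $\alpha_f$ and $\alpha_g$. From the pooled sample, $\beta^*$ can be estimated at the rate $N^{-1/2}$ when $\alpha_f+\alpha_g>q/2$ (Donald and Newey, 1994). The same boundary governs the expected conditional covariance (Robins et al., 2009; Newey and Robins, 2018).

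Distributed estimation of the PLM was studied by Zhao, Cheng and Liu (2016) in fixed dimension, and by Lv and Lian (2017) for sparse $\beta^*$. Both papers allow more machines when $f^*$ is smoother. For a Sobolev space of order $\alpha$, the debiased average of Lv and Lian is analysed under $m\le N^{2\alpha/(4\alpha+1)}$, which is always less than $\sqrt N$. They single out this influence of the nonparametric component as the feature that separates the distributed problem from the pooled one. The conditions in both papers are sufficient conditions only.

Lower bounds over all protocols are known for parametric problems (Braverman et al., 2016; Barnes, Han and \"Ozg\"ur, 2020) and for estimating a whole function (Zhu and Lafferty, 2018; Szab\'o and van Zanten, 2020; Cai and Wei, 2022; Yuan, Guo and Huang, 2025). Closer to our problem are one-round signal detection (Szab\'o, Vuursteen and van Zanten, 2023), two-party estimation of a correlation (Hadar et al., 2019), and locally private estimation of a quadratic functional (Butucea, Rohde and Steinberger, 2023). These results do not determine what it costs to remove a nonparametric nuisance from a finite dimensional estimate.

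Our first contribution is to determine that cost. Put
\begin{equation}\label{indices}
a=\frac{\alpha_f+\alpha_g}{2q}>\frac14,\qquad a_0=\frac{\min(\alpha_f,\alpha_g)}{q}>0,\qquad k_*=N^{1/(4a)}.
\end{equation}
With $b$ bits per machine and any number of rounds, the minimax mean squared error is, up to logarithmic factors,
\begin{equation}\label{rate}
\Psi(m,n,b)=\frac1N\left[1+\min\left\{\Big(\frac{k_*}{n}\Big)^{\frac{4a}{4a+1}},\ \Big(\frac{k_*}{mb}\Big)^{\frac{4a}{4a+1}}+\Big(\frac{n^{1-2a_0}}{b}\Big)^{\frac1{2a_0+1}}\right\}\right].
\end{equation}
If both nuisance functions have smoothness at least $q/2$, there is no ceiling on the number of machines. If one of them is rougher, the ceiling is real: for $m$ polynomially between $N^{1-1/(4a)}$ and $N$, the parametric rate needs polynomially many bits per machine. The pooled condition involves only the sum $\alpha_f+\alpha_g$, so one smooth nuisance function can make up for a rough one. The last term of \eqref{rate} shows that this compensation fails under a communication constraint.

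Our second contribution is an estimator that attains \eqref{rate} in one round. Each machine sends a local statistic and a few of its observations. A public coin selects these observations so that those of different machines lie close together. The server uses them to estimate the bias of the average, one resolution at a time. We combine the double cross-fitting of Newey and Robins (2018) with the telescoping of multilevel Monte Carlo (Giles, 2008) and with subsampling of the domain, as used for frequency moments by Indyk and Woodruff (2005).

The lower bound rests on a short inequality for Gaussian quadratic forms, Lemma \ref{chaos}. Its two-party case is a Fisher information form of the inequality of Hadar et al.\ (2019). Our proof is different and applies to any number of parties.

Section 2 defines the protocols and the estimator, and Section 3 states the main results. Section 4 gives the two intermediate bounds behind them. Proofs are in Section 5, and Section 6 concludes. The Appendix proves the supporting lemmas.

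\textbf{Notations.} We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2([0,1)^q,dt)$. A prime denotes transposition, and a dot denotes differentiation in $\beta$. Entropies are in nats. Positive constants $c,C,C_1,\dots$ depend only on $q,\alpha_f,\alpha_g$, the bound $M$ below and, except in Theorem \ref{sparse}, on $p$. Throughout, $N$ exceeds a constant of this kind.

\section{Background and The Proposed Estimator}

\subsection{Protocols}

A server without data is joined to each machine by a private link. All parties see a public coin, which is a random variable independent of the data. Bits are exchanged one at a time. From the coin and all earlier bits, the server decides whether to stop and which link to use next. The direction of the next bit on a link is determined by the coin and the earlier bits on that link. A bit sent by the server may depend on the coin and on all earlier bits. A bit sent by a machine may depend on the coin, its sample and the earlier bits on its own link.

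A protocol has \emph{budget} $b$ if no link ever carries more than $b$ bits, both directions counted. The estimator is a function of the coin and the transcript $\Pi$. In a \emph{one-round} protocol only the machines send bits. In the \emph{free downlink} variant, the bits sent by the server are not counted.

Fix the coin. Let $\Pi_l$ be the string on link $l$, and let $A_l(\pi_l)$ be the set of samples with which machine $l$ would send its bits of the string $\pi_l$. For every possible transcript $\pi$,
\begin{equation}\label{rect}
\{\Pi=\pi\}=\bigcap_{l=1}^m\{\text{sample }l\in A_l(\pi_l)\}.
\end{equation}
Taking a union, we see that $\{\Pi_l=\pi_l\}$ is the intersection of $\{\text{sample }l\in A_l(\pi_l)\}$ with an event determined by the other samples. The string $\Pi_l$ takes fewer than $2^{b+1}$ values, and $\Pi$ takes at most $2^{mb}$ values. The latter bound and \eqref{rect} also hold with a free downlink.

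\subsection{The Multilevel Estimator}

Let $Z=(X',Y)'$, $F(t)=\E[Z|T=t]$, $\xi=Z-F(T)$ and $\Omega=\E\xi\xi'$. With $\Xi=\E\eta\eta'$, the blocks of $\Omega$ satisfy $\Omega_{XX}=\Xi$ and $\Omega_{XY}=\Xi\beta^*$. We estimate $\Omega$ and solve for $\beta^*$.

A \emph{resolution} is a power $k$ of $2^q$, and $k^+=2^qk$ is the next one. At resolution $k$ we cut $[0,1)^q$ into $k$ congruent half-open cubes, called cells. For a cell $\cC$, let $\psi_\cC$ be the vector of an orthonormal basis, in $L^2(\cC,dt)$, of the polynomials of degree less than $\max(\alpha_f,\alpha_g)$. We take its first entry constant and set $\psi_\cC=0$ outside $\cC$. Then $|\psi_\cC|^2\le Ck$. From a set $I$ of $h$ observations we build one of two smoothers $\hat F_{k,I}$.

\begin{itemize}
\item[(P)] For uniform $T$, let $\hat F_{k,I}(t)=h^{-1}\sum_{i\in I}\psi_\cC(t)'\psi_\cC(T_i)Z_i$ for $t\in\cC$.
\item[(L)] For an unknown density, take $\lfloor h/n_k\rfloor$ disjoint blocks in $I$, each of size $n_k=\lceil C_1k\log N\rceil\le h$. In each block and cell, form $\hat G_\cC=n_k^{-1}\sum_i\psi_\cC(T_i)\psi_\cC(T_i)'$. If its spectrum lies in $[1/(2M),2M]$, accept the cell and fit $Z$ on $\psi_\cC$ by least squares. Otherwise take the fit to be zero. Average the fits over the blocks.
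\end{itemize}
In both cases the smoother on a cell uses only observations in that cell, and the bias $d_k=F-\E\hat F_{k,I}$ does not depend on $I$. Define
\[
\Omega_k=\Omega+\E[d_k(T)d_k(T)'].
\]
For a \emph{triple} of disjoint sets $I_0,I_1,I_2$ of size $h$ and a weight function $w$, let
\begin{equation}\label{Q}
Q_k(w)=\frac1h\sum_{i\in I_0}w(T_i)\big(Z_i-\hat F_{k,I_1}(T_i)\big)\big(Z_i-\hat F_{k,I_2}(T_i)\big)'.
\end{equation}
The tuning parameters are two resolutions $k_0\le k_1$ and a sampling fraction $\kappa\in(0,1)$.

\textbf{Step 1 (local statistics).} With smoother (P), each machine takes two disjoint sets $I_0,I_1$ of size $\lfloor n/2\rfloor$ and sends
\begin{equation}\label{localP}
\frac1{|I_0|}\sum_{i\in I_0}\big(Z_i-\hat F_{k_0,I_1}(T_i)\big)Z_i'.
\end{equation}
This is a split-sample quadratic estimator in the tradition of Bickel and Ritov (1988). With smoother (L), each machine takes three disjoint sets of size $\lfloor n/3\rfloor$ and sends the mean of $Q_{k_0}(1)$ over their three cyclic orderings. Let $\bar\Omega$ be the average over the machines.

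\textbf{Step 2 (corrections).} For every resolution $k$ with $k_0\le k<k_1$, put
\[
h_k=\lfloor\min(k^{1+2a_0},N/3)\rfloor,\qquad L_k=\lceil\kappa k\rceil.
\]
Arrange the $N$ indices in a fixed way into $\lfloor N/(3h_k)\rfloor$ disjoint triples of sets of size $h_k$, without regard to machines. For each triple, the coin draws $L_k$ independent uniform cells $\cC_1,\dots,\cC_{L_k}$ at resolution $k$. The weight of the triple is $w=(k/L_k)\sum_j1_{\cC_j}$. An observation is sent to the server, with its index, if it falls in a cell drawn for its triple. These observations suffice to compute $Q_{k^+}(w)-Q_k(w)$. Let $\Delta_k$ be the average of this difference over the triples, and set
\[
\hat\Omega=\bar\Omega+\Delta,\qquad \Delta=\sum_{k_0\le k<k_1}\Delta_k .
\]

\textbf{Step 3 (solution).} Let $\tilde\Omega$ be the value of $\hat\Omega$ computed from the rounded messages. If the least singular value of $\tilde\Omega_{XX}$ is at least $1/(2M)$, let $\hat\beta$ be the projection of $\tilde\Omega_{XX}^{-1}\tilde\Omega_{XY}$ on the ball of radius $2M$. Otherwise let $\hat\beta=0$.

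The first two moments of $\Delta_k$ depend only on the pairwise laws of the drawn cells. Pairwise independent draws are therefore enough, and the coin can be replaced by a seed of $O(\log^2N)$ bits that the server sends in advance.

\section{Theoretical Results}

Fix $M\ge3$. The H\"older ball $H^\alpha(M)$ consists of the functions whose derivatives of order up to $\lceil\alpha\rceil-1$ are bounded by $M$, and whose derivatives of order $\lceil\alpha\rceil-1$ are H\"older with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $M$.

\medskip
\textbf{Assumption A} (Moments). We have $|\beta^*|\le M$, $\E[\epsilon^4|T]\le M$, and $\E[(u'\eta)^4|T]\le M$ for all unit vectors $u$. The spectrum of $\Xi$ lies in $[1/M,M]$.

\textbf{Assumption B} (Smoothness). We have $f^*\in H^{\alpha_f}(M)$, and $u'g^*\in H^{\alpha_g}(M)$ for all unit vectors $u$. The indices satisfy \eqref{indices}.

\textbf{Assumption C} (Design). $T$ has a density $\rho$ with $1/M\le\rho\le M$.
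\medskip

No smoothness is asked of $\rho$, and the errors may be heteroscedastic. Let $\mathcal R(m,n,b)$ be the infimum, over protocols with budget $b$, of the supremum of $\E|\hat\beta-\beta^*|^2$ over the laws that satisfy Assumptions A and B with uniform $T$. We can write \eqref{rate} as $\Psi=N^{-1}+\min(r_1,r_2+r_3)$, where
\[
r_1=(Nn)^{-\frac{4a}{4a+1}},\qquad r_2=(Nmb)^{-\frac{4a}{4a+1}},\qquad r_3=(Nn)^{-\frac{2a_0}{2a_0+1}}(mb)^{-\frac1{2a_0+1}}.
\]

\begin{thm}\label{main}
Let $p$ be fixed. For all $m,n\ge1$ the following hold.
\begin{itemize}
\item[(i)] For every $b\ge1$, $\mathcal R(m,n,b)\ge c\,\Psi(m,n,b)/\log^2N$.
\item[(ii)] For every $b\ge C_2\log^2N$, $\mathcal R(m,n,b)\le C\,\Psi(m,n,b)\log^2N$, and a one-round protocol achieves this bound.
\item[(iii)] With a free downlink, the minimax risk is still at least $c\{N^{-1}+\min(r_1,r_2)\}/\log^2N$.
\end{itemize}
The lower bounds hold even if $\epsilon$ and $\eta$ are known to be independent and standard normal.
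\end{thm}

The term $r_1$ is the error of an average of local statistics, which compares only observations on the same machine. The other two terms limit comparisons between machines. The term $r_2$ comes from the finest resolution. The term $r_3$ comes from the coarsest resolution left to the server, where the rougher nuisance function multiplies the noise in the messages.

The next theorem shows that, in the parametric regime, neither an unknown design nor the communication constraint has any first order cost.

\begin{thm}\label{efficient}
Let $p$ be fixed and let Assumptions A--C hold. There is a constant $C_3$ with the following property. Suppose that $b\ge(\log N)^{C_3}$ and that
\begin{equation}\label{cond}
n\ge k_*\log^3N\qquad\text{or}\qquad b\ge(\log N)^{C_3}\max\{k_*/m,\ n^{1-2a_0}\}.
\end{equation}
Then a one-round protocol with budget $b$, which does not use $\rho$, satisfies $\E|\hat\beta-\beta^*|^2\le C/N$ and
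\begin{equation}\label{linear}
\sqrt N(\hat\beta-\beta^*)=\Xi^{-1}\frac1{\sqrt N}\sum_{i=1}^N\eta_i\epsilon_i+o_p(1)
\end{equation}
as $N\to\infty$, uniformly over the model and over such $(m,n,b)$.
\end{thm}

Expansion \eqref{linear} is that of the pooled estimator of Robinson (1988). For homoscedastic errors it gives the variance $\sigma^2\Xi^{-1}$, which is the semiparametric bound (Chamberlain, 1992).

\begin{cor}\label{threshold}
Let $p$ be fixed and let Assumptions A--C hold.
\begin{itemize}
\item[(i)] If $\min(\alpha_f,\alpha_g)\ge q/2$, one message of $(\log N)^C$ bits per machine gives \eqref{linear} for every $m$ between $1$ and $N$.
\item[(ii)] Let $\min(\alpha_f,\alpha_g)<q/2$ and $n=N^{\gamma+o(1)}$. If $\gamma>1/(4a)$, then $(\log N)^C$ bits per machine give \eqref{linear}. If $0<\gamma<1/(4a)$, the budget that is necessary and sufficient for risk $O(1/N)$ is $N^{e(\gamma)+o(1)}$, where
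\[
e(\gamma)=\max\Big\{\gamma-1+\frac1{4a},\ (1-2a_0)\gamma\Big\}>0.
\]
\item[(iii)] If $\alpha_f+\alpha_g<q$, $m=n$ and $b=N^{o(1)}$, then even with a free downlink the minimax risk is at least $N^{-6a/(4a+1)-o(1)}$. This is polynomially larger than $1/N$.
\end{itemize}
\end{cor}

For example, take Lipschitz nuisance functions of three variables, so that $a=a_0=1/3$. The required budget is about $N^{\gamma/3}$ for $\gamma\le3/8$ and about $N^{\gamma-1/4}$ for $3/8\le\gamma<3/4$. It climbs to nearly $\sqrt N$ bits per machine, and falls to a polylogarithm as $\gamma$ passes $3/4$.

Finally we return to sparse models in high dimensions.

\begin{thm}\label{sparse}
Let Assumptions A--C hold with $\min(\alpha_f,\alpha_g)\ge q/2$. Suppose that $\beta^*$ has at most $s^*\ge1$ nonzero entries, with $s^*$ known, and that $\log(2p)\le\sqrt N$. For all $m,n\ge1$ there is a protocol with $O(\log N)$ rounds and budget $p\{\log(Np)\}^C$ such that
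\[
\E|\hat\beta-\beta^*|^2\le C\,\frac{s^*\log(2p)}{N}.
\]
The constants do not depend on $p$ or $s^*$.
\end{thm}

Up to logarithms, this budget is the cost of sending one debiased vector. Unlike the method of Lv and Lian (2017), the protocol uses several rounds, and its guarantee is in the Euclidean norm. It needs no sparsity of $\Xi^{-1}$ and no relation between $n$ and $m$, $s^*$ or the smoothness.

\section{Bounds for Local Messages}

This section states what the messages of our estimator achieve, and then what no messages can achieve.

\begin{prop}\label{correction}
Let $p$ be fixed and let Assumptions A--C hold, with uniform $T$ if smoother (P) is used. Suppose that $\kappa n\ge1$, that $k_1\le N^3$, and that all the smoothers used are defined. If $k_1>k_0$, suppose also that $\kappa k_0\ge1$ and $k_1\le N/3$.
\begin{itemize}
\item[(i)] We have $\E\Delta=\Omega_{k_1}-\Omega_{k_0}$ and
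\[
\E|\Delta-\E\Delta|^2\le\frac{C}{\kappa N}\Big(k_0^{-2a_0}+\frac{k_1}N\Big)1\{k_1>k_0\}.
\]
\item[(ii)] Messages of at most $C_2\kappa n\log^2N$ bits give $|\tilde\Omega-\hat\Omega|\le1/N$ outside an event of probability $CN^{-2}$.
\item[(iii)] We have $\E|\hat\beta-\beta^*|^2\le C\{\E|\hat\Omega-\Omega_{k_1}|^2+k_1^{-4a}+N^{-2}\}$.
\end{itemize}
\end{prop}

For the lower bound we take $p=1$, uniform $T$, and independent standard normal $\eta$ and $\epsilon$. Following the approach of Robins et al.\ (2009), we choose a prior on $(g^*,f^*)$ under which a single observation says nothing about $\beta$.

Let $k=r^q$ for an integer $r$, with $n\le k\le2^qN$. Fix a smooth $\varphi\ge0$ supported in $(-1,1)^q$ such that $\sum_{j\in\mathbb Z^q}\varphi(x-j)^2=1$. Put $\varphi_j(t)=\varphi(rt-j)$ for $j\in\{0,\dots,r\}^q$. For a small constant $c_0\le1$, let
\[
v_f=\frac{c_0k^{-2\alpha_f/q}}{\log N},\qquad v_g=\frac{c_0k^{-2\alpha_g/q}}{\log N},\qquad v=\max(v_f,v_g),\qquad\delta=\frac{\sqrt{v_fv_g}}4 .
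\]
For $|\beta|\le\delta$ define
\[
P_\beta=\begin{pmatrix}v_g&-\beta(1+v_g)\\-\beta(1+v_g)&v_f+\beta^2(1+v_g)\end{pmatrix},\qquad B_\beta=\begin{pmatrix}1&0\\\beta&1\end{pmatrix}.
\]
The matrix $P_\beta$ is positive definite. Write $P_\beta=R_\beta R_\beta'$ by Cholesky factorization, taking as first pivot the coordinate with the larger of $v_g$ and $v_f$. The prior is
\begin{equation}\label{prior}
(g^*,f^*)'=R_\beta\sum_j\varphi_j\theta_j,\qquad\theta_j\ \text{independent }N(0,I_2).
\end{equation}
Put $S=B_\beta R_\beta$, $V=SS'$ and $\Sigma=B_\beta B_\beta'$. Then $Z_i=S\sum_j\varphi_j(T_i)\theta_j+B_\beta(\eta_i,\epsilon_i)'$. Multiplying out gives
\begin{equation}\label{match}
\Sigma+V=\mathrm{diag}(1+v_g,1+v_f),
\end{equation}
which does not depend on $\beta$.

Let $\Phi=(\varphi_j(T_i))_{i,j}$, and let $\Phi_l$ consist of the rows that belong to machine $l$. Put $K=\Phi\Phi'$ and $K_l=\Phi_l\Phi_l'$. We call the design $(T_i)$ \emph{regular} if
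\begin{equation}\label{regular}
\max_l\|K_l\|\le C\log N,\qquad\|K\|\le C\frac Nk\log N,\qquad\sum_l|K_l-I|^2\le C\frac{Nn}k .
\end{equation}

\begin{thm}\label{fisher}
Fix a protocol with budget $b$, the coin, and a regular design. Let $\mathcal I(\beta)$ be the Fisher information of the transcript when $\theta$ is integrated out. For $|\beta|\le\delta$,
\begin{align}
\mathcal I(\beta)&\le C\Big\{\frac{Nn}k+mb\,\frac Nk\log^2N\Big\},\label{F1}\\
\mathcal I(\beta)&\le C\Big\{\frac{Nn}k+mb\,k^{2a_0}\log^2N\Big\}.\label{F2}
\end{align}
Inequality \eqref{F1} also holds with a free downlink.
\end{thm}

\section{Proofs}

\subsection{Information in a Transcript}

\textbf{Proof of Theorem \ref{fisher}.} We first check that
\begin{equation}\label{S}
\|\dot V\|\le C,\qquad\|S\|^2\le Cv,\qquad\|\dot S\|^2\le C/v.
\end{equation}
The first bound holds because $\dot V=-\dot\Sigma$ by \eqref{match}, and the second is immediate. For the third, number the coordinates so that the pivot comes first, and write $v_1=v\ge v_2$ for the two variances. Then $v_i\le P_{ii}\le2v_i$, $P_{12}^2\le v_1v_2/4$, $|\dot P_{12}|\le2$ and $|\dot P_{ii}|\le\sqrt{v_1v_2}$. The nonzero entries of $R_\beta$ are
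\[
R_{11}=\sqrt{P_{11}},\qquad R_{21}=P_{12}/\sqrt{P_{11}},\qquad R_{22}=(P_{22}-R_{21}^2)^{1/2}.
\]
Here $R_{21}^2\le v_2/4$, so $R_{22}^2\ge3v_2/4$. Differentiating the entries in turn shows that each derivative is $O(v_1^{-1/2})$. This proves \eqref{S}.

\emph{Proof of \eqref{F1}.} Let $\zeta_l$ be the standard normal vector of the pairs $(\eta_i,\epsilon_i)$ on machine $l$, and let $\zeta=(\zeta_l)_l$. The data vector is $(\Phi\otimes S)\theta+(I\otimes B_\beta)\zeta$. It is centered Gaussian with covariance $K\otimes V+I\otimes\Sigma$, whose derivative is $(K-I)\otimes\dot V$. By Lemma \ref{score}, the score of $\Pi$ is $\E[U|\Pi]$, where
\[
U=\tfrac12(\zeta'A\zeta-\tr A),\qquad A=(K-I)\otimes\big(B_\beta^{-1}\dot V(B_\beta^{-1})'\big).
\]
Split $A$ into blocks $A_{lj}$ according to machines. The diagonal blocks contribute a centered term to $U$, of variance $\frac12\sum_l|A_{ll}|^2\le CNn/k$. The rest of $U$ is $U_1=\sum_{l<j}\zeta_l'A_{lj}\zeta_j$.

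Given $\theta$, the transcript is a function of $(\zeta_1,\dots,\zeta_m)$, and its level sets are product sets by \eqref{rect}. The block row $(A_{lj})_{j\ne l}$ has squared norm at most $C\|\Phi_l\Phi'\|^2\le C\|K_l\|\,\|K\|$. Lemma \ref{chaos}, applied given $\theta$, yields
\[
\E\big(\E[U_1|\Pi]\big)^2\le\E\big(\E[U_1|\theta,\Pi]\big)^2\le C\,mb\,\frac Nk\log^2N.
\]
This proves \eqref{F1}. We used only \eqref{rect} and the bound $2^{mb}$, so the downlink may be free.

\emph{Proof of \eqref{F2}.} Now we reveal $\theta$, whose law does not depend on $\beta$. Let $Z^{(l)}$ be the data vector of machine $l$, let $\mathcal S_l$ be the score of its conditional law given $\theta$, and put $G_l=\E[\mathcal S_l|\theta,\Pi]$. The score of $\Pi$ is $\E[\sum_lG_l|\Pi]$. By \eqref{rect}, the local samples are independent given $(\theta,\Pi)$. Hence $\E G_lG_j=\E\mathcal S_l\mathcal S_j=0$ for $l\ne j$, and
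\begin{equation}\label{additive}
\mathcal I(\beta)\le\sum_l\E G_l^2 .
\end{equation}
Also by \eqref{rect}, $G_l$ is the value at $\pi_l=\Pi_l$ of $\E[\mathcal S_l|\theta,Z^{(l)}\in A_l(\pi_l)]$.

Fix $l$ and $\beta$, and condition on $(\zeta_j)_{j\ne l}$, which is independent of $W=(\theta,Z^{(l)})$. The other samples become functions of $\theta$. Thus $\Pi_l$ is a function of $W$, each level set of which is the product of a set of values of $\theta$ with $A_l(\pi_l)$. In particular $G_l=\E[\mathcal S_l|\theta,\Pi_l]$.

The vector $W$ is centered Gaussian, and its score is $\mathcal S_l$. Its covariance $\Gamma$ satisfies
\[
\dot\Gamma=\begin{pmatrix}0&E'\\E&H\end{pmatrix},\qquad E=\Phi_l\otimes\dot S,\qquad H=(K_l-I)\otimes\dot V.
\]
By \eqref{regular} and \eqref{S}, $\|\Phi_l\otimes S\|^2\le Cv\log N\le C$. The linear map $(\theta,\zeta_l)\mapsto W$ therefore has an inverse of bounded norm, and $\Gamma\succeq c_1I$. On an enlarged probability space we can write
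\[
W=W_0+\sqrt{c_1}\,(\chi_1,\chi_2),
\]
where $W_0,\chi_1,\chi_2$ are independent Gaussian vectors, and $\chi_1,\chi_2$ are standard with the dimensions of $\theta$ and $Z^{(l)}$. The vector $W_0$ carries all the correlation between $\theta$ and $Z^{(l)}$. Hadar et al.\ (2019) shift a correlation by common randomness in a similar way. Lemma \ref{score} gives
\[
\mathcal S_l=c_1^{-1}\,\E\big[\chi_2'E\chi_1+\tfrac12(\chi_2'H\chi_2-\tr H)\,\big|\,W\big].
\]
The second summand has mean zero and variance $|H|^2/2\le C|K_l-I|^2$. For the first, note that $(\theta,\Pi_l)$ is a function of $(W_0,\chi_1,\Pi_l)$. Given $W_0$, the level sets of $\Pi_l$ are product sets in $(\chi_1,\chi_2)$. Lemma \ref{chaos} with two blocks gives
\[
\E\big(\E[\chi_2'E\chi_1|W_0,\chi_1,\Pi_l]\big)^2\le2\|E\|^2(b+1)\log2\le C\,\frac{b\log N}{v}.
\]
Since $v=c_0k^{-2a_0}/\log N$, we obtain $\E G_l^2\le C\{|K_l-I|^2+b\,k^{2a_0}\log^2N\}$. Summing in \eqref{additive} proves \eqref{F2}. \qed

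\subsection{Proof of the Lower Bounds}

\textbf{Proof of Theorem \ref{main}(i) and (iii).} It suffices to treat $p=1$. For larger $p$, let the other coordinates of $X$ be independent standard normal with zero coefficients, and condition on them together with the coin.

We use the van Trees inequality (Gill and Levit, 1995): under the prior density $\delta^{-1}\cos^2\{\pi\beta/(2\delta)\}$ on $[-\delta,\delta]$, the Bayes risk in a regular family is at least $\{\pi^2/\delta^2+\sup_\beta\mathcal I(\beta)\}^{-1}$. In our setting each transcript probability is the measure of a fixed set under a nondegenerate Gaussian law that is smooth in $\beta$, so the family is regular. For the submodel $f^*=g^*=0$, $|\beta|\le1$, the information in the full sample is $N$, and we get the bound $c/N$.

Now take the prior \eqref{prior}. The entries of $K$ lie in $[0,1]$, and $K_{ii}=1$. For $i\ne j$, the entry $K_{ij}$ vanishes unless $T_i$ and $T_j$ are within sup-distance $2/r$. Given $T_i$, this has probability at most $4^q/k$. The spectral norms of $K$ and $K_l$ are bounded by their largest row sums. Chernoff's inequality for these row sums, together with $n\le k\le2^qN$, gives the first two bounds in \eqref{regular}. Markov's inequality gives the third. So for large $C$ the design is regular with probability at least $1/2$. Apply the van Trees inequality given the design and the coin, and use Theorem \ref{fisher}. The Bayes risk is at least
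\begin{equation}\label{bayes}
\frac c{\log^2N}\min\Big\{k^{-4a},\ \frac k{Nn},\ \max\Big(\frac k{Nmb},\frac{k^{-2a_0}}{mb}\Big)\Big\}.
\end{equation}
With a free downlink the same holds with $k/(Nmb)$ in place of the maximum.

Outside an event of probability $CN^{-4}$, we have $\max_j|\theta_j|^2\le10\log N$. The supports of the $\varphi_j$ have bounded overlap, so $\sum_jx_j\varphi_j\in H^\alpha(Cr^\alpha\max_j|x_j|)$. The rows of $R_\beta$ have norms at most $\sqrt{v_g}$ and $\sqrt{2v_f}$. For small $c_0$, Assumption B therefore holds outside that event. We may clip the estimator to $[-\delta,\delta]$. Hence the minimax risk is at least \eqref{bayes} minus $CN^{-4}$.

It remains to choose $k$. Let $x=\min(r_1,r_2)$ or $x=\min(r_1,r_3)$. We may assume that $x\ge1/N$. Since $x\le r_1$,
\[
n\le xNn\le x^{-1/(4a)}\le N.
\]
For every real $k$ between $xNn$ and $x^{-1/(4a)}$, the first two entries of the minimum in \eqref{bayes} are at least $x$. If $x\le r_2$, take $k=x^{-1/(4a)}$, which gives $k/(Nmb)\ge x$. If $x\le r_3$, take $k=xNn$, which gives $k^{-2a_0}/(mb)\ge x$. Rounding $k$ up to a $q$-th power changes it by a factor of at most $2^q$. Thus the minimax risk is at least $cx/\log^2N$. The first choice of $x$ proves (iii). Both together prove (i), because $\min(r_1,r_2+r_3)\le\min(r_1,r_2)+\min(r_1,r_3)$. \qed

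\subsection{Proof for the Corrections}

\textbf{Proof of Proposition \ref{correction}.} (i) Fix a level $k$ and write $h=h_k$. The weight of a triple satisfies $\E w(t)=1$ and $\E\|w\|_2^2\le1+k/L_k\le2/\kappa$. For a bounded function $u$, the integral $\langle w,u\rangle$ is a mean of $L_k$ independent variables bounded by $\|u\|_\infty$. Its variance is at most $\|u\|_\infty^2/(\kappa k)$.

Apply Lemma \ref{crossfit} at the resolutions $k$ and $k^+$. The term $Q_\infty(w)$ cancels. So $Q_{k^+}(w)-Q_k(w)$ has mean $\Omega_{k^+}-\Omega_k$, and its total variance is at most
\[
\frac C{\kappa h}\Big(k^{-2a_0}+\frac kh\Big)+\frac{Ck^{-4a_0}}{\kappa k}\le\frac C{\kappa h}\Big(k^{-2a_0}+\frac kN\Big).
\]
The inequality uses $h\le k^{1+2a_0}$ and $k/h\le C(k^{-2a_0}+k/N)$. There are at least $N/(6h)$ independent triples, so
\[
\E|\Delta_k-\E\Delta_k|^2\le\frac C{\kappa N}\Big(k^{-2a_0}+\frac kN\Big).
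\]
Minkowski's inequality and the summation of two geometric series prove (i).

(ii) There are $O(\log N)$ levels, and $L_k\le2\kappa k$ at each. Given the coin, observations are selected independently, each with probability at most $C\kappa\log N$. As $\kappa n\ge1$, Chernoff's inequality shows that no machine has more than $C\kappa n\log N$ selected observations, except with probability $N^{-3}$. A machine never sends more than this number.

We also discard the event $\max_i|Z_i|>N$, which has probability $O(N^{-3})$. For smoother (L), we discard the event that some block violates \eqref{gram}. There are $O(N\log N)$ blocks, so this has probability $O(N^{-2})$.

On the remaining event, all transmitted numbers are bounded by $N^C$. Round each of them down to a multiple of a power of two of size about $N^{-C'}$, at a cost of $O(\log N)$ bits. For large $C'$, every $T_i$ stays in its cell at each resolution. Every cell is still accepted, because \eqref{gram} leaves a margin. The matrices to be inverted then have bounded inverses, so $\hat\Omega$ is Lipschitz in these numbers with constant $N^C$. Taking $C'$ large proves (ii).

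(iii) By Lemma \ref{smoother}, the bias is linear in the regression function. Write $d_k^g$ and $d_k^f$ for the biases that belong to $g^*$ and $f^*$. The $Y$ coordinate of $d_k$ is $(d_k^g)'\beta^*+d_k^f$. Therefore
\begin{equation}\label{product}
|\Omega_{k,XY}-\Omega_{k,XX}\beta^*|=|\E[d_k^g(T)d_k^f(T)]|\le Ck^{-2a},\qquad\Omega_{k,XX}\succeq\Xi .
\end{equation}
If the test in Step 3 succeeds, \eqref{product} gives $|\hat\beta-\beta^*|\le C(|\tilde\Omega-\Omega_{k_1}|+k_1^{-2a})$. If it fails, then $|\tilde\Omega-\Omega_{k_1}|\ge1/(2M)$, and the same bound holds. Since $|\hat\beta-\beta^*|\le3M$ always, (iii) follows from (ii). \qed

\subsection{Proof of the Upper Bounds}

In this subsection $\kappa=b/(C_2n\log^2N)$, and $[x]$ is the least resolution that is at least $x$. If $\kappa\ge1$, each machine sends all its observations, rounded as above. The server then performs Step 1 as a single machine with $n=N$ and takes $k_1=k_0$. Parts (ii) and (iii) of Proposition \ref{correction} hold for it with the same proof. We call this the \emph{pooled case}.

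\medskip
\textbf{Proof of Theorem \ref{main}(ii).} Use smoother (P). We have $\kappa n\ge1$, so $n\ge2$ outside the pooled case. Since $F-d_k$ is an orthogonal projection of $F$, the statistic \eqref{localP} has mean
\[
\E ZZ'-\int(F-d_{k_0})F'=\Omega+\int d_{k_0}d_{k_0}'=\Omega_{k_0}.
\]
By Lemma \ref{smoother}, its expected conditional variance given $I_1$ is at most $C(1+k_0/n)/n$. By the same lemma, its conditional mean $\E ZZ'-\int\hat F_{k_0,I_1}F'$ has variance at most $C/n$. Averaging over the machines and using Proposition \ref{correction}, we obtain
\begin{equation}\label{mse}
\E|\hat\beta-\beta^*|^2\le C\Big[\frac1N+\frac{k_0}{Nn}+k_1^{-4a}+\Big(\frac{k_0^{-2a_0}}{\kappa N}+\frac{k_1}{\kappa N^2}\Big)1\{k_1>k_0\}\Big].
\end{equation}
In the pooled case, $k_0=k_1=[N]$ gives the risk $C/N$. Otherwise we have two choices. The choice $k_0=k_1=[(Nn)^{1/(4a+1)}]$ gives $C(N^{-1}+r_1)$. The other choice is
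\[
k_0=\big[\max\{n,(n/\kappa)^{1/(2a_0+1)}\}\big],\qquad k_1=\max\big\{k_0,[(\kappa N^2)^{1/(4a+1)}]\big\}.
\]
Here $\kappa k_0\ge1$ and $k_1\le2^qN^2$. If $k_1>k_0$, then $k_1\le2^qN^{2/(4a+1)}\le N/3$ because $a>1/4$. So Proposition \ref{correction} applies. Substitution in \eqref{mse} gives $C(N^{-1}+r_2+r_3)$, with $mb$ replaced by $\kappa N=mb/(C_2\log^2N)$. This replacement costs a factor of at most $C\log^2N$. The better of the two choices proves the claim. \qed

\medskip
\textbf{Proof of Theorem \ref{efficient}.} Use smoother (L). The pooled case satisfies the first condition in \eqref{cond}, with $n=N$. In all other cases $n>b/(C_2\log^2N)$. So we may assume that $n\ge(\log N)^{C_3-3}$. Put $k_0=[n/\log^2N]$ and $k_1=\max\{k_0,[k_*\log N]\}$.

For large $C_3$ we have $k_0^{2a_0}\ge\log^2N$ and, outside the pooled case, $\kappa k_0\ge1$. Also $n_{k_0}\le\lfloor n/3\rfloor$. If $k_1>k_0$, then $k_1\log N=o(N)$, and so $h_k\ge n_{k^+}$ at every level. Hence all smoothers are defined, and Proposition \ref{correction} applies.

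Under the first condition in \eqref{cond}, $k_1=k_0$ and $\Delta=0$. Under the second, when $k_1>k_0$,
\[
N\,\E|\Delta-\E\Delta|^2\le C\,\frac{n^{1-2a_0}(\log N)^{2+4a_0}}{b}+C\,\frac{k_*\log^3N}{mb}\longrightarrow0
\]
for large $C_3$.

Next apply Lemma \ref{crossfit} with $w=1$ to the local statistics. The terms $Q_\infty(1)$ average to the mean of $\xi_i\xi_i'$ over the $3m\lfloor n/3\rfloor$ observations used. This differs from the mean over all $N$ observations by a term with second moment $O(1/(Nn))$. The remainders in the lemma are centered and independent across machines. Their average has second moment at most $C(k_0^{-2a_0}+k_0/n)/N=o(1/N)$. Altogether,
\begin{equation}\label{expansion}
\E\Big|\hat\Omega-\Omega_{k_1}-\frac1N\sum_{i=1}^N(\xi_i\xi_i'-\Omega)\Big|^2=o(1/N),\qquad k_1^{-4a}=o(1/N).
\end{equation}
The risk bound follows from Proposition \ref{correction}(iii). Since $\xi=(\eta',\eta'\beta^*+\epsilon)'$, relations \eqref{product} and \eqref{expansion} give
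\[
\tilde\Omega_{XY}-\tilde\Omega_{XX}\beta^*=\frac1N\sum_i\eta_i\epsilon_i+o_p(N^{-1/2}),\qquad\tilde\Omega_{XX}=\Xi+o_p(1).
\]
With probability tending to one, the test in Step 3 succeeds and the projection has no effect. This proves \eqref{linear}. All the bounds used are uniform. \qed

\medskip
\textbf{Proof of Corollary \ref{threshold}.} In (i) we have $a\ge a_0\ge1/2$, so $k_*^2\le N$ and $n^{1-2a_0}\le1$. If $n<k_*\log^3N$, then $k_*/m=k_*n/N\le\log^3N$. Thus $b\ge(\log N)^{C_3+3}$ implies \eqref{cond} for every $m$.

In (ii), sufficiency is Theorem \ref{efficient}. If $\gamma<1/(4a)$, then $Nr_1$ grows polynomially. By Theorem \ref{main}(i), risk $O(1/N)$ then forces $N(r_2+r_3)=O(\log^2N)$. This means that $b\ge\max\{k_*/m,n^{1-2a_0}\}/(\log N)^C$.

Part (iii) is Theorem \ref{main}(iii) with $m=n=\sqrt N$ and $a<1/2$. \qed

\subsection{Proof for Sparse Models}

\textbf{Proof of Theorem \ref{sparse}.} The proof of \eqref{expansion} did not use the linear structure in \eqref{model}. Apply it with $\alpha_f=\alpha_g=q/2$ to any pair $Z=(Z_1,Z_2)'$ with regression functions in $H^{q/2}(C)$ and bounded conditional fourth moments. Then $|\Omega_{k_1}-\Omega|\le C/k_1$. After clipping the estimate to a bounded interval, we obtain the following fact, as in Corollary \ref{threshold}(i).

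\begin{quote}
From $N'$ observations divided equally among any number of machines, $\E\,\mathrm{Cov}(Z_1,Z_2|T)$ can be estimated with mean squared error $C/N'$, by one message of $(\log N')^C$ bits per machine.
\end{quote}
For $|\beta|\le M$, the fact applies to $Z_1$ equal to the $i$-th coordinate of $X$ and $Z_2=Y-X'\beta$, with constants that do not depend on $p$. The quantity estimated is the $i$-th entry of $\Xi(\beta^*-\beta)$. We use these estimates in iterative hard thresholding (Blumensath and Davies, 2009; Jain, Tewari and Kar, 2014).

Let $J=\lceil M^4\log N\rceil$, and let $D$ be the least odd integer that is at least $\max(3,\log_2p)$. If $n<2DJ^2$, the machines send all their data, truncated at $Np$ and rounded to $C\log(Np)$ bits per number. The truncation is active with probability $O(N^{-3})$. The server then acts as a single machine. So we may assume that $n\ge2DJ^2$.

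Round $j=1,\dots,J$ uses $D$ fresh batches. Each batch takes $\lfloor n/\{2D(J-j+1)^2\}\rfloor$ observations from every machine. There are enough observations, because $\sum_{i\ge1}1/(2i^2)<1$. Each batch has total size at least $N/\{4D(J-j+1)^2\}\ge N^{1/3}$.

Start from $\beta_0=0$. In round $j$ the server sends $\beta_{j-1}$. Every entry of $\Xi(\beta^*-\beta_{j-1})$ is estimated in each batch, and the server takes medians over the batches. Let $e_j$ be the error of the resulting vector, and let $\sigma_j^2=CD(J-j+1)^2/N$ bound the mean squared error of one batch. Given the past, Chebyshev's inequality and a union bound give, for $x\ge4$,
\[
\PP(\|e_j\|_\infty>x\sigma_j)\le p\,2^Dx^{-D}\le(4/x)^3.
\]
Hence $\E\|e_j\|_\infty^2\le C\sigma_j^2$.

The server forms $z=\beta_{j-1}+\{\Xi(\beta^*-\beta_{j-1})+e_j\}/M$ and keeps its $\min\{p,\lceil(1+M^4)s^*\rceil\}$ entries of largest modulus. Call their index set $S'$, and let $S$ be the support of $\beta^*$. If $S\setminus S'$ is not empty, then $S'\setminus S$ has at least $M^4s^*$ elements. On them $z=z-\beta^*$, and each of these entries dominates every entry of $z_{S\setminus S'}$ in modulus. Thus $|z_{S\setminus S'}|\le M^{-2}|(z-\beta^*)_{S\cup S'}|$. Since $\|I-\Xi/M\|\le1-M^{-2}$,
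\[
|z_{S'}-\beta^*|\le(1+M^{-2})\,|(z-\beta^*)_{S\cup S'}|\le(1-M^{-4})|\beta_{j-1}-\beta^*|+C\sqrt{s^*}\,\|e_j\|_\infty .
\]
Let $\beta_j$ be the projection of $z_{S'}$ on the ball of radius $M$, with entries rounded toward zero to precision $1/(Np)$. This adds at most $1/N$ to the error. By Minkowski's inequality,
\[
\big(\E|\beta_J-\beta^*|^2\big)^{1/2}\le\frac CN+C\sqrt{\frac{s^*D}N}\sum_{i\ge0}(i+1)(1-M^{-4})^i\le C\sqrt{\frac{s^*\log(2p)}N}.
\]
Each link carries at most $p\{\log(Np)\}^C$ bits. \qed

\section{Conclusions}

The smoothness of the nonparametric components limits the number of machines exactly when one of them has smoothness below $q/2$. At or above that level, a few well chosen observations from each machine remove the bias of averaging, however the data are split. Below it, no protocol avoids the cost in \eqref{rate}, and further rounds gain at most logarithmic factors.

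Some questions remain. Our upper and lower bounds differ by logarithmic factors, and the tuning uses the smoothness indices. Outside the parametric regime, the upper bound assumes a uniform design. With a free downlink we have a lower bound, which keeps the threshold at $q/2$ when $\alpha_f=\alpha_g$, but we have not determined the whole rate.

\appendix
\section*{Appendix}
\section{Two Gaussian Lemmas}

The first lemma is a form of the classical Gaussian interpolation identity.

\begin{lem}\label{score}
Let $W\sim N(0,\Gamma_\beta)$ with $\Gamma_\beta$ smooth in $\beta$. Suppose that, at a given $\beta$, $W=W_0+D\zeta$, where $D$ is invertible, $\zeta$ is standard normal, and $W_0$ is an independent centered Gaussian vector. Put $A=D^{-1}\dot\Gamma_\beta(D^{-1})'$ and $U=\frac12(\zeta'A\zeta-\tr A)$. Then $\E U=0$, $\E U^2=|A|^2/2$, and the score of $W$ at $\beta$ is $\E[U|W]$.
\end{lem}

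\begin{proof}
For small $t$, the law $N(0,\Gamma_{\beta+t})$ is obtained by keeping the law of $W_0$ and giving $\zeta$ the covariance $I+D^{-1}(\Gamma_{\beta+t}-\Gamma_\beta)(D^{-1})'$. The score of $(W_0,\zeta)$ at $t=0$ is $U$, and the score of a statistic is its conditional expectation. The two moments follow by diagonalizing $A$.
\end{proof}

\begin{lem}\label{chaos}
Let $\zeta_1,\dots,\zeta_m$ be independent standard normal vectors. Let $\Pi$ be a function of them with finitely many values, whose level sets are product sets, and let $\mathsf H(\Pi)$ be its entropy. Let $U=\sum_{l<j}\zeta_l'A_{lj}\zeta_j$. Put $A_{jl}=A_{lj}'$, and let $A_{l\cdot}=(A_{lj})_{j\ne l}$ be the $l$-th block row. Then
\[
\E\big(\E[U|\Pi]\big)^2\le\E\big(\E[U|\Pi,\zeta_1]\big)^2\le2\,\mathsf H(\Pi)\max_l\|A_{l\cdot}\|^2 .
\]
\end{lem}

\begin{proof}
The first inequality is Jensen's. Given $\Pi$, the vectors $\zeta_l$ are independent and have densities. Let $\mu_l$ and $C_l\succ0$ be their conditional means and covariances, and put
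\[
U_0=\sum_{l<j}(\zeta_l-\mu_l)'A_{lj}(\zeta_j-\mu_j).
\]
Then $\E[U_0|\Pi,\zeta_1]=0$. Given $\Pi$, the difference $U-U_0$ is an affine function of $(\zeta_l)_l$, so it is orthogonal to $U_0$. The summands of $U_0$ are also orthogonal to each other. Therefore
\begin{equation}\label{deficit}
\E\big(\E[U|\Pi,\zeta_1]\big)^2\le\E U^2-\E U_0^2=\sum_{l<j}\big\{|A_{lj}|^2-\E\tr(A_{lj}'C_lA_{lj}C_j)\big\}.
\end{equation}
Write $A_{lj}$ in eigenbases of $C_l$ and $C_j$, and apply $xy\ge1+\log x+\log y$ to each pair of eigenvalues. This gives
\[
\tr(A_{lj}'C_lA_{lj}C_j)\ge|A_{lj}|^2+\tr(A_{lj}A_{lj}'\log C_l)+\tr(A_{jl}A_{jl}'\log C_j).
\]
So \eqref{deficit} is at most $\sum_l\tr(A_{l\cdot}A_{l\cdot}'\Lambda_l)$, where $\Lambda_l=-\E\log C_l$. We have $\Lambda_l\succeq I-\E C_l=\E\mu_l\mu_l'\succeq0$. The sum is therefore at most $\max_l\|A_{l\cdot}\|^2\sum_l\tr\Lambda_l$.

Gaussian laws maximize entropy for a given covariance. Hence $\tr\Lambda_l=-\E\log\det C_l\le2\,\mathsf I(\zeta_l;\Pi)$, where $\mathsf I$ denotes mutual information. Finally, $\sum_l\mathsf I(\zeta_l;\Pi)\le\mathsf H(\Pi)$ because the $\zeta_l$ are independent.
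\end{proof}

\section{Smoothers and Cross-fitting}

\begin{lem}\label{smoother}
Let Assumption C hold, with $\rho=1$ for smoother (P). Apply either smoother, with $h\le N$ observations, to a real response $Z$ with $\E[Z^2|T]\le C$ and regression function $F$. Write $\hat F_{k,I}=F-d_k+\nu$, so that $\E\nu=0$. Then $d_k$ is a linear function of $F$. If $F\in H^\alpha(C)$ with $\alpha\in\{\alpha_f,\alpha_g\}$, then $\|d_k\|_\infty\le Ck^{-\alpha/q}$. For all $u\in L^2$ and all $t$,
\[
\E\langle u,\nu\rangle^2\le C\|u\|_2^2/h,\qquad\E\nu(t)^2\le Ck/h.
\]
\end{lem}

\begin{proof}
Both smoothers are linear in the responses, with weights that depend only on the design. This gives the linearity of $d_k$. The function $\nu$ is a polynomial on each cell, so $\nu(t)=\langle\psi_\cC(t)'\psi_\cC,\nu\rangle$ for $t\in\cC$. Hence the last bound follows from the one before it.

For (P), $\E\hat F_{k,I}$ is the orthogonal projection of $F$ on the piecewise polynomials. This projection is bounded in sup norm on each cell, so Taylor's theorem gives the bias bound. If $u_k$ is the projection of $u$, then $\langle u,\hat F_{k,I}\rangle=h^{-1}\sum_iu_k(T_i)Z_i$, which has variance at most $C\|u\|_2^2/h$.

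For (L), the blocks are independent and there are at least $h/(2n_k)$ of them. So it suffices to treat $h=n_k$. The spectrum of $\E\hat G_\cC$ lies in $[1/M,M]$. The entries of $\psi_\cC(T)\psi_\cC(T)'$ are bounded by $Ck$ and have variance at most $Ck$. By Bernstein's inequality, for large $C_1$, the event
\begin{equation}\label{gram}
\|\hat G_\cC-\E\hat G_\cC\|\le1/(4M)\quad\text{for all cells }\cC
\end{equation}
fails with probability at most $N^{-4-2a}$. On this event every cell is accepted.

On an accepted cell the fit is $\psi_\cC'\hat G_\cC^{-1}y_\cC$, where $y_\cC=n_k^{-1}\sum_i\psi_\cC(T_i)Z_i$. The first diagonal entry of $\hat G_\cC$ shows that the cell contains at most $2Mn_k/k$ points. So responses bounded by $x$ give $|y_\cC|\le Cx/\sqrt k$ and a fit bounded by $Cx$.

Let $\tilde F$ be the conditional mean of the fit given the design, that is, the fit to the responses $F(T_i)$. Always $\|\tilde F\|_\infty\le C$. The fit reproduces polynomials on accepted cells. Subtracting a Taylor polynomial therefore gives $\|\tilde F-F\|_\infty\le Ck^{-\alpha/q}$ on the event \eqref{gram}. Since $\alpha/q\le2a$ and $k\le N$, the bias bound follows.

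Given the design, the coefficient vectors of different cells are independent, with covariances at most $CI/n_k$. So the conditional variance of $\langle u,\hat F_{k,I}\rangle$ is at most $C\|u\|_2^2/n_k$.

It remains to bound the variance of $\langle u,\tilde F\rangle$. Replace one $T_i$ by an independent copy, and suppose that \eqref{gram} holds before and after. Only the cells of the old and the new point are affected. In each of them $\hat G_\cC$ moves by $O(k/n_k)$, and $y_\cC=O(k^{-1/2})$ moves by $O(\sqrt k/n_k)$. So $\hat G_\cC^{-1}y_\cC$ moves by $O(\sqrt k/n_k)$, and the cell changes $\langle u,\tilde F\rangle$ by at most $C\sqrt k\,\|u1_\cC\|_2/n_k$. Every cell has probability at most $M/k$, so these changes contribute at most $C\|u\|_2^2/n_k^2$ to the mean squared change. If \eqref{gram} fails, the change is at most $C\|u\|_2$, and this has probability at most $2/n_k^2$. The Efron--Stein inequality now bounds the variance by $C\|u\|_2^2/n_k$.
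\end{proof}

\begin{lem}\label{crossfit}
Let $p$ be fixed and let Assumptions A--C hold, with $\rho=1$ for smoother (P). Consider \eqref{Q} with $h\ge2^{-q}k$, and with $h\ge n_k$ for smoother (L). Let $w$ be independent of the data, with $\E w(t)=1$ for all $t$. Put $Q_\infty(w)=h^{-1}\sum_{i\in I_0}w(T_i)\xi_i\xi_i'$. Then $Q_k(w)-Q_\infty(w)-(\Omega_k-\Omega)$ has mean zero and second moment at most
\[
\frac{C\,\E\|w\|_2^2}{h}\Big(k^{-2a_0}+\frac kh\Big)+C\,\E\Big|\int(w-1)\,d_kd_k'\,\rho\Big|^2 .
\]
Moreover $\sup_t|d_k(t)|\le Ck^{-a_0}$.
\end{lem}

\begin{proof}
The bound on $d_k$ follows from Lemma \ref{smoother} by linearity. For $j=1,2$, write $Z_i-\hat F_{k,I_j}(T_i)=\xi_i+e_j(T_i)$ with $e_j=d_k-\nu_j$. The functions $e_1,e_2,w$ are independent of each other and of the observations in $I_0$. With $\lambda=k^{-2a_0}+k/h\le C$, Lemma \ref{smoother} gives $\sup_t\E|e_j(t)|^2\le C\lambda$. We have
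\[
Q_k(w)-Q_\infty(w)=\frac1h\sum_{i\in I_0}w(T_i)\big\{\xi_ie_2(T_i)'+e_1(T_i)\xi_i'+e_1(T_i)e_2(T_i)'\big\}.
\]
Given $(w,e_1,e_2)$, the summands are independent and identically distributed. The expected conditional variance is at most $C\,\E\|w\|_2^2(\lambda+\lambda^2)/h$. Since $\E[\xi|T]=0$, the conditional mean is
\[
\int w\,e_1e_2'\,\rho=\int w\,d_kd_k'\,\rho-\int w\,\nu_1d_k'\,\rho-\int w\,e_1\nu_2'\,\rho .
\]
The first integral on the right equals $\Omega_k-\Omega+\int(w-1)d_kd_k'\rho$. The other two are centered. Apply Lemma \ref{smoother} to them entry by entry, given $w$ and given $(w,e_1)$ respectively. Each has second moment at most $C\,\E\|w\|_2^2\lambda/h$, which completes the proof.
\end{proof}

\end{document}
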